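# Approximating concept probabilities in P-CLASSIC with polytrees and acyclic terminologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic description logic should answer queries without constructing the domain that they describe. The inference algorithm of P-CLASSIC does so for descriptions that are written out in full and use neither disjunction nor existential quantification. In this paper, we give a randomized algorithm for a larger language. When the Bayesian networks are polytrees, it approximates in polynomial time, to additive error $\varepsilon$, the probability of any Boolean combination of P-CLASSIC concepts defined by an acyclic terminology. The terminology is never unfolded. The probability that a single such concept fails is obtained to relative error $\varepsilon$. More generally, concepts with disjunction, existential quantification and qualified number restrictions are handled in time $n^{O(r)}\,\mathrm{poly}(w,1/\varepsilon)$, where $n$ is the input size and the syntactic parameters $r$ and $w$ bound the witnesses for membership. We may condition on such a concept, however rare, together with a P-CLASSIC description whose networks have small junction trees. Approximation is necessary: contrary to a claim in the original paper, exact inference with polytrees is #P-hard when the number of roles is unbounded.

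## 1 Introduction

Description logics organize knowledge by naming classes of individuals and defining new classes from old ones. A few definitions can describe an individual whose relevant fillers, and fillers of fillers, form a tree of exponential size. Once the properties of these individuals are uncertain, even drawing one sample of the tree is too expensive.

Koller, Levy and Pfeffer (1997) addressed this difficulty in P-CLASSIC, which uses Bayesian networks to generate an individual and, recursively, its fillers. Their algorithm ComputeProbability evaluates one network for each subdescription and each probabilistic class. Their main complexity result (Theorem 4.2 of that paper) states that this takes polynomial time when the networks are polytrees.

That result has three limitations. First, definitions must be unfolded, which can enlarge the query exponentially. Second, it excludes disjunction, existential quantification, general negation and qualified number restrictions. Third, it assumes that the nodes added by the algorithm leave a polytree tractable. This is true for a fixed number of roles, but we show that it fails in general (Theorem 5.2).

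In this paper, we obtain a polynomial bound by allowing a small error and a small probability of failure. Suppose that the networks are polytrees and the terminology is acyclic. We give a fully polynomial randomized approximation scheme (FPRAS) for $1-\Pr(D)$, for every P-CLASSIC concept $D$. We also approximate the probability of every Boolean combination of such concepts to additive error $\varepsilon$. Neither result restricts the depth or the number of roles.

These are special cases of a theorem for concepts with all the constructors listed above (Theorems 4.1 and 4.2). Its cost depends on two parameters. The *load* $r$ bounds the number of facts about one individual that are needed to confirm membership. The *width* $w$ bounds the number of individuals at one depth that are needed. The running time is $n^{O(r)}\,\mathrm{poly}(w,1/\varepsilon)$ when the networks involved have small junction trees. The complement of a P-CLASSIC concept has $r=w=1$. Under standard complexity assumptions, the exponent $O(r)$ cannot be replaced by $o(r)$, and $w$ cannot be replaced by $\log w$.

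The algorithm keeps a small weighted population of individuals for each depth and reuses it for all the fillers at that depth. A sampling error therefore enters the answer at exponentially many places. Our main technical result is that its effect is nevertheless small: the first two derivatives of the answer with respect to the population are bounded independently of the size of the tree.

Several lines of work are related. Nebel (1990) showed that acyclic terminologies encode nondeterministic automata, which makes subsumption coNP-complete even with only conjunction and value restriction. Later probabilistic description logics based on Bayesian networks, such as those of Cozman and Polastro (2009) and Ceylan and Peñaloza (2014), have different semantics. For random trees generated by branching processes, Chen, Dräger and Kiefer (2012) approximate the acceptance probability of *deterministic* top-down automata, using the algorithm of Etessami, Stewart and Yannakakis (2012). Determinization has exponential cost in our setting. Approximation schemes for nondeterministic word automata, tree automata and grammars are due to Arenas et al. (2021a; 2021b) and Meel and de Colnet (2026), with a simpler estimator by Vatsa and Eiers (2026). Their running times grow polynomially with the size of the generated word or tree, which here is exponential. We know of no earlier scheme for nondeterministic queries that avoids this dependence.

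The ingredients of our algorithm are familiar. Reusing a population is the *population dynamics* method (Mézard and Parisi 2001), whose convergence in the Wasserstein metric was studied by Olvera-Cravioto (2019). Our weights follow the union estimator of Karp, Luby and Madras (1989), which Vatsa and Eiers also use, and the sensitivity sampling of Langberg and Schulman (2010). The new part is the analysis for exponentially many independent uses of one population.

## 2 The Language

We describe the concepts first and then the knowledge base. The probabilistic component is that of P-CLASSIC, unchanged.

### 2.1 The Description Logic

The vocabulary consists of primitive concepts, attributes with finitely many values, and roles. An individual has at most $b$ fillers for each role. Its *local variables* are the truth values of its primitive concepts, the values of its attributes, and the number NUMBER($R$) of its fillers for each role $R$.

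A *local atom* $\alpha$ is a conjunction of conditions of the form $X\in S$, where $X$ is a local variable. Primitive concepts, their negations, filler specifications and unqualified number restrictions are all local atoms. Concepts are given by the grammar

$$G\ \to\ \top\mid\bot\mid\alpha\mid G\sqcap G\mid G\sqcup G\mid(\ge a\,R.G)\mid\forall_aR.G .$$

The concept $(\ge a\,R.G)$ says that at least $a$ of the $R$-fillers satisfy $G$. The concept $\forall_aR.G$ says that all but at most $a$ of them do. We call these two forms *restrictions*, with *body* $G$. We write $\exists R.G$ for $(\ge1\,R.G)$ and $\forall R.G$ for $\forall_0R.G$. An *atom* is a local atom or a restriction.

Concepts may use names defined by an acyclic terminology, and we store them as a DAG. Negation can be pushed inward with a linear increase in size, using De Morgan's laws and $\neg\forall_aR.G\equiv(\ge a{+}1\,R.\neg G)$. The language thus contains $\mathcal{ALCQ}$. A *P-CLASSIC concept* is built from local atoms using only $\sqcap$, $\forall R$ and defined names.

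**Definition 2.1:** For a concept $G$ and a sequence $\pi$ of roles, define $\mathrm{ld}(G,\pi)$ and $\mathrm{wd}(G)$ as follows. A name takes the values of its definition.

| $G$ | $\mathrm{ld}(G,\text{empty})$ | $\mathrm{ld}(G,R'\pi)$ | $\mathrm{wd}(G)$ |
|---|---|---|---|
| $\top,\bot$ | 0 | 0 | 0 |
| $\alpha$ | 1 | 0 | 1 |
| $(\ge a\,R.G')$ | 1 | $\mathrm{ld}(G',\pi)$ if $R'=R$, else 0 | $\max(1,a\cdot\mathrm{wd}(G'))$ |
| $\forall_aR.G'$ | 1 | $\mathrm{ld}(G',\pi)$ if $R'=R$, else 0 | $\max(1,b\cdot\mathrm{wd}(G'))$ |
| $G_1\sqcup G_2$ | maximum | maximum | maximum |
| $G_1\sqcap G_2$ | sum | sum | sum |

The *load* of $G$ is $\max_\pi\mathrm{ld}(G,\pi)$, and its *width* is $\mathrm{wd}(G)$. ∎

The complement of a P-CLASSIC concept uses only local atoms, $\sqcup$ and $\exists R$. Its load and width are therefore at most 1, whatever the terminology. For example, let

$$\mathsf{clean}_0:=\neg\mathsf{toxic},\qquad \mathsf{clean}_{i}:=\neg\mathsf{toxic}\sqcap\forall\mathit{eats}.\mathsf{clean}_{i-1}\sqcap\forall\mathit{hosts}.\mathsf{clean}_{i-1}.$$

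The unfolding of $\mathsf{clean}_d$ has exponential size, but one path to a toxic individual suffices to refute it.

Branching patterns can also have small load. If every name is defined as a disjunction of local atoms and of terms $\alpha\sqcap\exists R_1.G_1\sqcap\exists R_2.G_2$, where $G_1,G_2$ are names and $R_1\ne R_2$, then the load is at most 3.

### 2.2 The Probabilistic Component

A knowledge base contains a set of *p-classes*, one of which is the root p-class $P^*$. Each p-class $P$ has a Bayesian network $N_P$ with explicit rational tables. Its nodes are the local variables and, for each role $R$, a node PC($R$) that names the p-class of the $R$-fillers. The node PC($R$) is a deterministic function of its parents and has no children. The only possible child of NUMBER($R$) is PC($R$). A *local state* $\omega$ is an assignment to all the nodes. A *polytree* is a network with no undirected cycle.

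## 3 Semantics

We use the generative reading of P-CLASSIC. An individual of p-class $P$ draws its local state from $N_P$. For each role $R$, it receives NUMBER($R$) fillers of p-class PC($R$), which are generated independently in the same way. Starting from $P^*$, this gives a random tree, and $\Pr(G)$ is the probability that its root satisfies $G$.

Let $C$ be a P-CLASSIC description, written out in canonical form, on which we wish to condition. Let $E$ range over $\top$, $C$, and the bodies of the value restrictions nested in $C$. Each such $E$ is the conjunction of a local atom $\alpha_E$ and at most one restriction $\forall R.E_R$ for each role. Put $E_R=\top$ if this restriction is absent.

A *context* is a pair $K=(P,E)$, and $K^*=(P^*,C)$. Let $Z(K)$ be the probability that an individual of p-class $P$ satisfies $E$. Then $Z(P,\top)=1$. Since fillers are independent, $Z(K)=\sum_\omega W_K(\omega)$, where

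$$W_K(\omega)=N_P(\omega)\,\mathbf 1[\omega\models\alpha_E]\,\prod_R Z\big(\omega(\mathrm{PC}(R)),E_R\big)^{\omega(\mathrm{NUMBER}(R))}.\tag{1}$$

This is the recursion of ComputeProbability. It is evaluated in the network $N_K$ obtained from $N_P$ by adding, for each value restriction $\forall R.E_R$ of $E$, a common child of NUMBER($R$) and PC($R$) that carries the corresponding factor. Given a junction tree for $N_K$, we can sum $W_K$ subject to any conditions on single nodes. This takes polynomially many additions and multiplications in the total size of its tables (Lauritzen and Spiegelhalter 1988).

**Lemma 3.1:** *Suppose that $Z(K^*)>0$. Conditioned on $C$, the tree is generated as follows. The root has context $K^*$. An individual of context $K=(P,E)$ draws $\omega$ from $\lambda_K=W_K/Z(K)$. Its $R$-fillers have context $(\omega(\mathrm{PC}(R)),E_R)$, and all its fillers are generated independently.*

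**Proof:** Bayes' rule gives the law of $\omega$. Given $\omega\models\alpha_E$, the event $E$ is an intersection of one event for each filler. Conditioning independent subtrees on such an event leaves them independent, each conditioned on its own event. Repeat the argument at the fillers. ∎

Contexts with $Z(K)=0$ never occur in this process, and we discard them.

Now fix the concepts of a query. A *type* is any set of their atoms. A type $x$ *satisfies* $G$ if $G$, read as a monotone combination of its outermost atoms, is true when exactly the atoms in $x$ are true.

The local state of an individual and the types of its fillers determine its type by the following *update rule*. Include a local atom if the local state satisfies it. Include a restriction if the required number of filler types satisfy its body. We apply this rule to arbitrary types, including the empty type $\emptyset$, whether or not a real individual could have them.

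An *$(r,w)$-DNF* is a disjunction of terms over the variables "individual $v$ has atom $\beta$", without negation, in which each term mentions at most $w$ individuals and at most $r$ atoms of each.

**Lemma 3.2:** *Let $G$ have load at most $r$ and width at most $w$. Fix the local states of all individuals at depths less than $\ell$. Assign arbitrary types at depth $\ell$, and propagate them upward by the update rule. Whether the root's type satisfies $G$ is an $(r,w)$-DNF in the assigned types.*

**Proof:** We show by induction on $G$, for all $\ell$, that there is a DNF whose terms mention at most $\mathrm{wd}(G)$ individuals, and at most $\mathrm{ld}(G,\pi)$ atoms of an individual reached along $\pi$.

Constants are immediate. For $\sqcup$, take the union of the two sets of terms. For $\sqcap$, take their pairwise conjunctions. If $\ell=0$, an atom is a single variable. If $\ell>0$, a local atom is a constant.

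It remains to consider a restriction on $R$ when $\ell>0$ and the root has $j$ fillers for $R$. The restriction holds exactly when some set of $a$ fillers, or of $\max(0,j-a)\le b$ fillers in the case of $\forall_a$, all satisfy its body. Apply the induction hypothesis at these fillers. Their subtrees are disjoint, so the numbers of individuals add, while the number of atoms for each individual does not increase. ∎

## 4 Inference Algorithm

The input consists of:

- a knowledge base and a description $C$ as in Section 3, with a junction tree for each network $N_K$;
- concepts $G,G_1,\dots,G_m$ over an acyclic terminology, and integers $r,w\ge1$ that bound their loads and widths;
- a Boolean combination $H$ of $G_1,\dots,G_m$, given as a circuit with arbitrary use of negation;
- rationals $\varepsilon,\delta\in(0,1)$.

Let $n$ be the size of the knowledge base, the concepts and the circuit, plus the total size of the junction tree tables. We wish to estimate $\Pr(C\sqcap G)$ and $\Pr(H\mid C\sqcap G)$.

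One could compute the distribution of types at each depth, from the bottom up, but there are exponentially many types. Two observations reduce the cost. First, a witness asks for at most $r$ atoms of an individual, so only polynomially many rare events need protection from sampling error when $r$ is fixed. Second, if the filler types have distributions of small support, we can compute the probability of each such event and sample conditionally on it.

Put $G_0=G$, and replace each $G_i$ with $i\ge1$ by $G\sqcap G_i$. This does not change $G\sqcap H$. Double $r$ and $w$, so that they remain valid bounds. Let $d$ be the maximum nesting depth of restrictions in these concepts.

A *goal* is a nonempty set of at most $r$ atoms. Let $k=n^{O(r)}$ be a positive upper bound on the number of goals. For a distribution $\mu$ on types, write

$$\mu[g]=\sum_{x\supseteq g}\mu(x),\qquad s_\mu(x)=\sum_{\text{goals }g\subseteq x}\frac1{\mu[g]}.$$

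Write $\mu(G)$ for the total mass of the types that satisfy $G$, and likewise for Boolean combinations. Let $e_x$ be the point mass at $x$. Let $T$ be $d+1$ times the number of contexts, and set

$$L=2(m+1)w,\qquad\eta=\frac{\varepsilon}{10T},\qquad\gamma=\frac{\eta}{8Lk},\qquad N=\Big\lceil\frac{32k^2}{\gamma^2}\ln\frac{8T(k+2)}{\delta}\Big\rceil .$$

Given distributions $\nu_{\ell+1,K'}$ for all contexts $K'$, define $\mu_{\ell,K}$ as the law of the following type. Draw a local state from $\lambda_K$. Give each filler an independent type from the distribution $\nu_{\ell+1,K'}$ of its context. Then apply the update rule. The algorithm, shown in Figure 1, replaces each $\mu_{\ell,K}$ by a distribution supported on at most $N+1$ types.

```
ALGORITHM EstimateProbability
  compute Z(K) for all contexts K by (1); if Z(K*) = 0, return 0
  ν_{d+1,K} := e_∅ for all contexts K
  for ℓ := d down to 0
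    for each context K
      // μ denotes μ_{ℓ,K}, which is never listed explicitly
      compute μ[g] for all goals g
      Γ := {g : μ[g] > 0}
      ν := the zero measure
      if Γ is nonempty, for t := 1 to N
        choose g uniformly from Γ
        draw x_t from μ conditioned on g ⊆ x_t
        add (1 − γ)|Γ| / (N s_μ(x_t)) to ν(x_t)
      ν(∅) := 1 − (total mass so far); abort if this is negative
      ν_{ℓ,K} := ν
  ν := ν_{0,K*}
  return z := Z(K*) ν(G) and, if ν(G) > 0, ρ := ν(G ⊓ H) / ν(G)
```

Figure 1: Algorithm **EstimateProbability**.

**Theorem 4.1:** *For an input as above, with probability at least $1-\delta$, algorithm EstimateProbability returns $z$ such that*
$$|z-\Pr(C\sqcap G)|\le\varepsilon\Pr(C\sqcap G)$$
*and, if $\Pr(C\sqcap G)>0$, returns $\rho$ such that*
$$|\rho-\Pr(H\mid C\sqcap G)|\le\varepsilon .$$

**Theorem 4.2:** *The algorithm can be implemented, with the guarantee of Theorem 4.1, in*
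$$n^{O(r)}\cdot\mathrm{poly}\big(w,\,1/\varepsilon,\,\log(1/\delta)\big)$$
*bit operations.*

The outputs are floating-point numbers with binary exponents, since the probabilities can be doubly exponentially small. When $G=\top$, the first line of the algorithm already gives $\Pr(C)$, and it is the computation of Koller, Levy and Pfeffer.

**Corollary 4.3:** *Suppose that all the networks $N_P$ are polytrees. Let $D$ be a P-CLASSIC concept over an acyclic terminology, and let $H,H'$ be Boolean combinations of such concepts. The following can be computed with probability $1-\delta$ in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

1. *$1-\Pr(D)$ to relative error $\varepsilon$, and $\Pr(H)$ to additive error $\varepsilon$.*
2. *The same quantities conditioned on a description $C$ of positive probability, provided that each conjunction in its canonical form has at most a fixed number of value restrictions. The depth of $C$ and the size of $\Pr(C)$ are unrestricted.*
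3. *$\Pr(H\mid H')$ to additive error $\varepsilon$, given a bound $\Pr(H')\ge\theta>0$ and a further factor $\mathrm{poly}(1/\theta)$ in the time.*

**Proof:** The families of a polytree form a junction tree of linear size. Suppose that $E$ has $j$ value restrictions. Adding their $j$ NUMBER nodes to every cluster multiplies the size by at most $(b+1)^j$. The families of the new nodes can then be attached as leaves, which gives a junction tree for $N_{(P,E)}$.

Complements of P-CLASSIC concepts have load and width at most 1. For the relative estimates, apply the theorems with $G=\neg D$ and divide by $\Pr(C)$. For the additive estimates, take $G=\top$ and write $H$ as a Boolean combination of complements. For part 3, estimate $\Pr(H\sqcap H')$ and $\Pr(H')$ to additive error $\varepsilon\theta/4$ and divide. ∎

As an example, suppose that every individual has one filler for *eats* and one for *hosts*, and is toxic with probability $2^{-(d+1)}$. Then $\Pr(\mathsf{clean}_d)=(1-2^{-(d+1)})^{2^{d+1}-1}$, which tends to $1/e$. An unweighted population of polynomial size would almost certainly contain no toxic individual, and would give the answer 1. In our algorithm, $\{\mathsf{toxic}\}$ is a goal. Toxic individuals are drawn regularly and receive exponentially small weights.

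We now prove the two theorems. We assume exact arithmetic and exact random choices until the proof of Theorem 4.2.

### 4.1 Computing One Level

**Lemma 4.4:** *Suppose that each $\nu_{\ell+1,K'}$ is supported on at most $N+1$ types, and let $\mu=\mu_{\ell,K}$. For any goal $g$, we can compute $\mu[g]$ and, if it is positive, sample from $\mu$ conditioned on $g\subseteq x$. This takes $n^{O(r)}N$ operations. The arithmetic consists of additions, multiplications and divisions of nonnegative numbers.*

**Proof:** The restrictions in $g$ mention at most $r$ roles. Enumerate the $n^{O(r)}$ assignments $\sigma$ to the NUMBER and PC nodes of these roles. The $\lambda_K$-probability of $\sigma$ together with the local atoms of $g$ is obtained from the junction tree.

Given $\sigma$, consider one of these roles $R$. The number $j$ of its fillers and their type distribution $\nu$ are now known. Whether the $R$-restrictions of $g$ hold depends only on the vector $c$ that counts the fillers satisfying each body. There are at most $(b+1)^r$ such vectors. Let $\chi(x)$ be the 0–1 vector of bodies satisfied by $x$. Let $q_0(c)$ be 1 if the restrictions hold for $j$ fillers with counts $c$, and 0 otherwise. Define

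$$q_i(c)=\sum_x\nu(x)\,q_{i-1}(c+\chi(x)).$$

Then $q_j(0)$ is the probability that the $R$-restrictions hold. Different roles are independent given the local state. Multiplying these factors by the junction tree factor gives the probability of $\sigma$ and $g$ together, and summing over $\sigma$ gives $\mu[g]$.

To sample, choose $\sigma$ in proportion to its summand. Draw the remaining nodes one at a time from their conditional probabilities given $\sigma$ and the local atoms of $g$, using the junction tree. For the roles mentioned in $g$, draw the filler types one at a time in proportion to the summands in the recursion for $q_i$. Draw the other filler types without conditioning, and apply the update rule. ∎

### 4.2 Sensitivity to the Population

Let $h$ be a signed measure on types with total mass zero. Define

$$\|h\|_\nu=\sum_x|h(x)|\,s_\nu(x).$$

We use this only when $\nu[g]>0$ for every goal $g$ contained in a type in the support of $h$. Note that $s_\nu(\emptyset)=0$. For a function $F$ of a distribution, let $F'(\nu)[h]$ and $F''(\nu)[h,h]$ denote the first and second derivatives of $F(\nu+th)$ at $t=0$.

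**Lemma 4.5:** *Let $f_0,\dots,f_m$ be $(r,w)$-DNFs over any finite set of individuals, with $f_i\le f_0$ for all $i$. Let $\psi$ be a function of $(f_0,\dots,f_m)$ such that $f_0\le\psi\le2f_0$. Let $F(\nu)$ be the expectation of $\psi$ when the types are drawn independently from $\nu$. Then, with $L=2(m+1)w$,*

$$|F'(\nu)[h]|\le L\,F(\nu)\,\|h\|_\nu,\qquad |F''(\nu)[h,h]|\le4L^2F(\nu)\,\|h\|_\nu^2 .\tag{2}$$

**Proof:** Let $X=(X_v)$ be the random assignment of types. Call $v$ *pivotal* for $f_i$ at an assignment if $f_i$ is true there and becomes false when the type of $v$ is replaced by $\emptyset$. A pivotal individual is mentioned in every satisfied term. So at most $w$ individuals are pivotal, as in the usual bound on the sensitivity of a DNF (O'Donnell 2014). Note also that $\mathbb E f_i\le F(\nu)$.

*First derivative.* For fixed $v$, write $\psi(x)$ and $f_i(x)$ for the values when $X_v$ is replaced by $x$. Since $h$ has total mass zero,

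$$F'(\nu)[h]=\sum_v\sum_xh(x)\,\mathbb E[\psi(x)-\psi(\emptyset)].$$

The difference has absolute value at most 2. If it is nonzero, then $f_i(x)=1$ and $f_i(\emptyset)=0$ for some $i$. A satisfied term then supplies a goal $g\subseteq x$ for which the event

$$I_{v,i,g}:\quad f_i(g)=1,\ \ f_i(\emptyset)=0$$

holds. This event is independent of $X_v$. If it holds and $g\subseteq X_v$, then $v$ is pivotal for $f_i$ at $X$. Hence

$$\nu[g]\sum_v\Pr(I_{v,i,g})\le w\,\mathbb Ef_i\le wF(\nu).$$

Summing over $i$, $x$ and $g\subseteq x$ gives the first bound.

*Second derivative.* For fixed $u\ne v$, write $\psi(x,y)$ and $f_i(x,y)$ for the values when $X_u,X_v$ are replaced by $x,y$. Then

$$F''(\nu)[h,h]=\sum_{u\ne v}\sum_{x,y}h(x)h(y)\,\mathbb E\big[\psi(x,y)-\psi(x,\emptyset)-\psi(\emptyset,y)+\psi(\emptyset,\emptyset)\big].$$

The bracket has absolute value at most 4. Suppose that it is nonzero. On the square $\{\emptyset,x\}\times\{\emptyset,y\}$, the vector $(f_0,\dots,f_m)$ must then depend on both coordinates. Each $f_i$ is a monotone function of two bits on this square, so it is a constant, one of the bits, their conjunction or their disjunction.

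Either some $f_i$ is the conjunction, or some $f_i$ is switched on by $x$ alone and some $f_j$ by $y$ alone, possibly with $i=j$. Taking satisfied terms, we obtain goals $g\subseteq x$ and $g'\subseteq y$ for which one of the following events holds:

$$A_i:\quad f_i(g,g')=1,\qquad f_i(g,\emptyset)=f_i(\emptyset,g')=0;$$
$$B_{ij}:\quad f_i(g,\emptyset)=f_j(\emptyset,g')=1,\qquad f_i(\emptyset,\emptyset)=f_j(\emptyset,\emptyset)=0 .$$

These events are independent of $X_u$ and $X_v$.

Fix $g$, $g'$, one of these events, and an assignment $X$. We count the ordered pairs $(u,v)$ for which the event holds, $g\subseteq X_u$ and $g'\subseteq X_v$. If there is such a pair, then $f_i(X)=1$. Fix one term of $f_i$ that $X$ satisfies. Both events imply $f_i(\emptyset,\emptyset)=0$, so this term mentions $u$ or $v$.

- In case $A_i$, if the term mentions $u$, then $v$ is pivotal for $f_i$ once $X_u$ is replaced by $g$. If it mentions $v$, then $u$ is pivotal for $f_i$ once $X_v$ is replaced by $g'$.
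- In case $B_{ij}$, if the term mentions $u$, then $v$ is pivotal for $f_j$ once $X_u$ is replaced by $\emptyset$. If it mentions $v$, then $u$ is pivotal for $f_i$ once $X_v$ is replaced by $\emptyset$.

Each alternative leaves at most $w$ choices for the individual in the term, and then at most $w$ for the other. There are therefore at most $2w^2f_i(X)$ pairs. Taking expectations,

$$\nu[g]\,\nu[g']\sum_{u\ne v}\Pr(\text{event})\le2w^2F(\nu).$$

There are at most $2(m+1)^2$ events for each $g,g'$. Summing over them, and over $x,y$, $g\subseteq x$ and $g'\subseteq y$, bounds the second derivative by $16(m+1)^2w^2F(\nu)\|h\|_\nu^2$. ∎

The inequalities (2) are preserved by convex combinations. So they also hold when the set of individuals and the DNFs are first chosen at random, from a finite distribution that does not depend on $\nu$. We call such an $F$ a *payoff function*.

### 4.3 Resampling

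**Lemma 4.6:** *Let $F$ be a payoff function, and let $\nu$ be obtained from $\mu$ as in Figure 1. With probability at least $1-\delta/(4T)$, we have $\nu(\emptyset)\ge\gamma/2$ and*
$$e^{-\eta}F(\mu)\le F(\nu)\le e^{\eta}F(\mu).$$

**Proof:** If $\Gamma$ is empty, then $\nu=\mu=e_\emptyset$. Assume otherwise, and abbreviate $s=s_\mu$ and $\|\cdot\|=\|\cdot\|_\mu$.

Let $\mathcal K$ be the convex set of probability distributions $\xi$ that are supported on $\operatorname{supp}\mu\cup\{\emptyset\}$ and satisfy $\xi[g]\ge\mu[g]/2$ for every goal. For $\xi\in\mathcal K$, we have $\|h\|_\xi\le2\|h\|$ whenever $h$ is supported on this same set.

We pass from $\mu$ to $\nu$ in small steps. Define

$$\xi_0=(1-\gamma)\mu+\gamma e_\emptyset,\qquad \xi_t=\xi_{t-1}+h_t,$$
$$h_t=\frac{1-\gamma}{N}\Big(\frac{|\Gamma|}{s(x_t)}\,(e_{x_t}-e_\emptyset)-(\mu-e_\emptyset)\Big).$$

Then $\xi_N=\nu$. Every $\xi_t$ has total mass 1 and is nonnegative on nonempty types.

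The $x_t$ are independent, and $x_t=x$ with probability $\mu(x)s(x)/|\Gamma|$. Each nonempty type in the support of $\mu$ contains a singleton goal, so it has $s(x)\ge1$. It follows that $\mathbb Eh_t=0$. Since $\sum_x\mu(x)s(x)=|\Gamma|$, we also have

$$\|h_t\|\le2k/N .$$

We use the maximal form of Azuma's inequality (McDiarmid 1998). A martingale with $N$ increments of absolute value at most $c$ ever moves by $a$ or more with probability at most $2\exp(-a^2/(2Nc^2))$.

The martingales $\xi_t(\emptyset)$ and $\xi_t[g]/\mu[g]$, for $g\in\Gamma$, have increments bounded by $\|h_t\|$. Outside an event of probability $2(k+1)\exp(-\gamma^2N/(32k^2))$, all of them stay within $\gamma/2$ of their initial values. In that case $\xi_t(\emptyset)\ge\gamma/2$ and $\xi_t[g]\ge(1-3\gamma/2)\mu[g]$ for all $t$. Thus every $\xi_t$ lies in $\mathcal K$.

All distributions in $\mathcal K$ give positive probability to the same goals. The value of $F$ is positive exactly when some term of some possible $f_0$ has only goals of positive probability. So if $F(\mu)=0$, then $F$ vanishes on $\mathcal K$ and we are done. Otherwise $\Phi=\ln F$ is defined on $\mathcal K$, and (2) gives

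$$|\Phi'(\xi)[h]|\le2L\|h\|,\qquad|\Phi''(\xi)[h,h]|\le20L^2\|h\|^2\qquad(\xi\in\mathcal K).$$

Since $\|\xi_0-\mu\|\le\gamma k$, we get $|\Phi(\xi_0)-\Phi(\mu)|\le2Lk\gamma$.

Let $D_t=\Phi'(\xi_{t-1})[h_t]$ if $\xi_{t-1}\in\mathcal K$, and let $D_t=0$ otherwise. These are martingale differences bounded by $4Lk/N$. Hence $|\sum_tD_t|\le2Lk\gamma$ outside an event of probability $2\exp(-\gamma^2N/8)$.

When all the $\xi_t$ lie in $\mathcal K$, Taylor's theorem gives

$$|\Phi(\xi_t)-\Phi(\xi_{t-1})-D_t|\le10L^2(2k/N)^2 .$$

Outside the two exceptional events, therefore,

$$|\Phi(\nu)-\Phi(\mu)|\le4Lk\gamma+40L^2k^2/N\le\eta .$$

Here the first term equals $\eta/2$, and the second is at most $\eta/2$ because $N\ge32k^2/\gamma^2$. The exceptional events have total probability at most $2(k+2)\exp(-\gamma^2N/(32k^2))\le\delta/(4T)$. ∎

### 4.4 Correctness and Running Time

**Proof of Theorem 4.1:** The case $Z(K^*)=0$ is immediate. Otherwise, consider the two functions $\psi=\mathbf 1_G$ and $\psi=\mathbf 1_G+\mathbf 1_{G\sqcap H}$ of the root's type. Each is a function of the truth values of $G_0,\dots,G_m$ and lies between $\mathbf 1_G$ and $2\cdot\mathbf 1_G$. Fix one of them.

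For a family $\xi=(\xi_K)$ of type distributions, let $V_\ell(\xi)$ be the expectation of $\psi$ in the following experiment. Generate the local states at depths less than $\ell$ as in Lemma 3.1. Give each individual at depth $\ell$ an independent type from the distribution $\xi_K$ of its context. Propagate the types to the root. We need three facts.

1. $V_{d+1}(\nu_{d+1})=\mathbb E[\psi\mid C]$. Indeed, by induction upward, the type computed at depth $\ell$ is correct on all atoms of nesting depth at most $d-\ell$.
2. $V_{\ell+1}(\nu_{\ell+1})=V_\ell(\mu_\ell)$, by the definition of $\mu_{\ell,K}$.
3. $V_0(\nu_0)$ is the expectation of $\psi$ under $\nu_{0,K^*}$.

At depth $\ell$, replace $\mu_{\ell,K}$ by $\nu_{\ell,K}$ one context at a time, in the order of the algorithm. Condition on all earlier steps of the algorithm. We claim that $V_\ell$, as a function of its $K$-th argument alone, is a payoff function.

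To see this, fix the local states above depth $\ell$ and the types of the depth-$\ell$ individuals of other contexts. The law of these data does not depend on the $K$-th argument. Given them, the remaining types are independent and identically distributed. By Lemma 3.2, each $G_i$ is an $(r,w)$-DNF in those types, and it implies $G_0$. This proves the claim.

Lemma 4.6 therefore applies to each of the $T$ replacements and to both choices of $\psi$. Call the run *successful* if all its conclusions hold. This has probability at least $1-\delta/2$. A successful run does not abort, and its final distribution $\nu$ satisfies

$$\nu(G)\in e^{\pm\varepsilon/10}\Pr(G\mid C),$$
$$\nu(G)+\nu(G\sqcap H)\in e^{\pm\varepsilon/10}\big(\Pr(G\mid C)+\Pr(G\sqcap H\mid C)\big).$$

The first relation gives $z$ to relative error $\varepsilon/2$. If $\Pr(C\sqcap G)>0$, dividing the second relation by the first gives

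$$1+\rho\in e^{\pm\varepsilon/5}\big(1+\Pr(H\mid C\sqcap G)\big).$$

The error in $\rho$ is thus at most $2(e^{\varepsilon/5}-1)\le\varepsilon/2$. ∎

**Proof of Theorem 4.2:** By Lemma 4.4, a run makes at most $S=n^{O(r)}\mathrm{poly}(w,1/\varepsilon,\log(1/\delta))$ operations. Each random choice is among at most $S$ listed alternatives. It remains to bound the precision, using the unused halves of $\varepsilon$ and $\delta$.

Use floating-point numbers with $p$-bit mantissas and binary exponents. Say that a computed number has error $\theta$ if it equals the exact number times a factor in $[e^{-\theta},e^\theta]$. Adding, multiplying or dividing nonnegative numbers of error $\theta$ gives error at most $2\theta+O(2^{-p})$. In particular, tests for zero are exact.

The only subtraction is the one that yields $\nu(\emptyset)$. In a successful run its result is at least $\gamma/2$. So it gives error $O(\theta/\gamma+2^{-p})$, provided that $\theta/\gamma$ is small. As long as the rounded run makes the same choices as a successful exact run, all errors are therefore at most $(c/\gamma)^S2^{-p}$ for an absolute constant $c$.

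With $p=O(S\log(1/\gamma)+\log(1/\delta))$, we can make this bound smaller than any prescribed constant multiple of $\varepsilon\delta\gamma/S^2$. Each random choice can then be made with $O(p)$ fair bits, within total variation distance $\delta/(2S)$ of the exact choice. Couple the two runs one choice at a time. With probability at least $1-\delta$, the exact run is successful and the choices agree throughout. The rounded run then does not abort, and rounding adds at most $\varepsilon/2$ to the error of each output.

Finally, an addition, multiplication or division at most doubles the largest magnitude of an exponent, up to an additive constant. A positive result of the subtraction is at least $2^{-p-1}$. The exponents thus have $O(S+p)$ bits, and each operation takes time polynomial in $S$ and $p$. ∎

## 5 Discussion and Extensions

We now ask how far the hypotheses can be relaxed. When we call an approximation problem NP-hard, we mean that a randomized polynomial-time algorithm for it would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

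### 5.1 The Underlying Description Logic

Load, width and acyclicity each prevent a distinct source of hardness.

**Theorem 5.1:** *Consider the problem of approximating $\Pr(G)$ to additive error $1/3$, for knowledge bases with one role and one p-class whose network is a polytree.*

1. *The problem is NP-hard for concepts of load 1 and exponential width.*
2. *For concepts of load and width at most $r$, it has no algorithm with running time $f(r)\,n^{o(r)}$, unless the randomized exponential time hypothesis fails.*
3. *It is NP-hard if one cyclic definition is allowed, even when each individual has at most one filler.*

**Proof:** Use $t$ primitive concepts that are independent fair coins. In parts 1 and 2, every individual has exactly two $R$-fillers. Write $\forall R^j$ and $\exists R^j$ for $j$ nested quantifiers.

1. Let $G_0$ be a propositional DNF with probability $q$. It is a disjunction of local atoms. The concept $\forall R^{t+1}.G_0$ has load 1, width $2^{t+1}$ and probability $q^{2^{t+1}}$. This probability is 1 if $G_0$ is a tautology. Otherwise $q\le1-2^{-t}$, and it is at most $e^{-2}$.

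2. Split a 3-CNF with $c$ clauses into $r$ groups of at most $\lceil c/r\rceil$ clauses. Expand each group into a DNF, and let $G_0$ be the conjunction of the results. The concept $\exists R^{t+1}.G_0$ has load and width at most $r$, and size $3^{c/r}\mathrm{poly}(c)$. Its probability is 0 if the formula is unsatisfiable, and at least $1-e^{-2}$ otherwise. Taking $r$ to be a large constant, the supposed algorithm would decide 3-SAT in time $O(2^{\sigma c})$ for any $\sigma>0$. By the sparsification lemma (Impagliazzo, Paturi and Zane 2001), this contradicts the hypothesis.

3. Add an independent primitive concept $B$ of probability $\beta=2^{-(t+3)}$. Individuals in $B$ have no filler, and the others have one, so the tree is almost surely finite. For a DNF $G_0$ with probability $q$, define $G:=B\sqcup(G_0\sqcap\exists R.G)$. Then $\Pr(G)=\beta/(1-(1-\beta)q)$. This is 1 if $G_0$ is a tautology, and at most $1/8$ otherwise. ∎

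Our results do not cover the same-as constructor, ground facts, or unbounded numbers of fillers.

### 5.2 The Probabilistic Component

The next theorem explains why we approximate, why Corollary 4.3 gives relative error only for complements, and why the evidence $C$ needs a hypothesis.

**Theorem 5.2:** *Consider knowledge bases with three p-classes, all polytrees, and an unbounded number of roles. For P-CLASSIC descriptions $C$ of depth one with no defined names:*

1. *computing $\Pr(C)$ is #P-hard;*
2. *approximating $\Pr(C)$ within a factor of 2 is NP-hard;*
3. *approximating $\Pr(D\mid C)$ to additive error $1/3$ is NP-hard, even when $D$ is a single filler specification and $\Pr(C)>0$.*

**Proof:** Take a connected graph on vertices $1,\dots,t$ with at least one edge, and orient its edges arbitrarily. In $P^*$, let the attributes $Q_1,\dots,Q_t$ be independent and uniform on $\{0,1,2,3\}$. Call a pair $(c,c')$ *forbidden* if $c=c'\ne0$, or if exactly one of $c,c'$ is 0.

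For each edge $(i,j)$ and forbidden pair $(c,c')$, introduce a role $R$. The node NUMBER($R$) is 1 if $Q_i=c$, and 0 otherwise. The node PC($R$) is $P_0$ if $Q_j=c'$, and $P_1$ otherwise. The p-classes $P_0$ and $P_1$ have no arcs and no fillers. A primitive concept $A$ is always false in $P_0$ and always true in $P_1$. It is an isolated node in $P^*$. Every NUMBER and PC node of $P^*$ is a leaf with one parent, so its network is a disjoint union of stars.

Let $C$ be the conjunction of $\forall R.A$ over all roles. It holds exactly when no edge carries a forbidden pair. Since the graph is connected, this means that the attributes are all 0 or form a proper coloring with colors 1, 2, 3. If there are $\chi$ such colorings, then

$$\Pr(C)=\frac{1+\chi}{4^t},\qquad\Pr\big((\mathsf{fills}\ Q_1\ 0)\mid C\big)=\frac1{1+\chi}.$$

Computing $\chi$ is #P-hard (Jaeger, Vertigan and Welsh 1990). Moreover, $\chi=0$ or $\chi\ge6$, and deciding which holds is NP-hard. All three claims follow. ∎

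Thus the polytree assertion in Theorem 4.2 of Koller, Levy and Pfeffer cannot hold as stated unless #P is computable in polynomial time. The node that their algorithm adds for a role joins NUMBER($R$) to PC($R$), and these links can turn a forest into a network of large treewidth. The correctness of their algorithm is unaffected. Corollary 4.3 recovers a polynomial bound for $\Pr(C)$ over the whole range of their assertion, with additive error.

Finally, the algorithm applies directly to multitype branching processes with explicit rules. Use one p-class for each type, one attribute to choose the rule, one to hold the label, and one role for each child position. The networks are polytrees. Given a nondeterministic word automaton, let $G_{q,i}$ say that some downward path of between 1 and $i$ nodes spells a word accepted from state $q$. Put $G_{q,0}=\bot$. Then $G_{q,i}$ is the disjunction, over transitions $(q,a,q')$, of the condition that the label is $a$, conjoined with $\bigsqcup_R\exists R.G_{q',i-1}$ unless $q'$ is accepting. These concepts have load at most 2 and width at most $i+1$. Theorems 4.1 and 4.2 therefore give an FPRAS for the probability that the first $d$ generations contain an accepted path from the root, with $d$ given in unary.
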